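\documentclass[reqno,letterpaper,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{On the $\ell_0$ Isoperimetric Coefficient of Unconditional Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the $\ell_0$ isoperimetric coefficient of every unconditional convex body $K\subset\R^n$ satisfies $\psi_K\ge c/\sqrt{n\log n}$. The previous bound was $c/n^2$, and the new one is optimal for each such body up to the factor $\sqrt{\log n}$. If $K$ is a product of bodies of dimension at most $d$, then $\log n$ can be replaced by $\log 2d$. The case $d=1$ is the theorem of Fernandez for cubes. The same bounds hold for convex corners. We also show that an axis-aligned cube $\cC$ is an exact maximizer: $\psi_K\le\psi_\cC$ for every measurable set $K$ of finite positive volume.
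\end{abstract}

\section{Introduction}

Coordinate Hit-and-Run (CHAR) samples from a convex body by repeatedly choosing a coordinate and resampling it while the others stay fixed. Call two sets \emph{axis-disjoint} if every point of one differs from every point of the other in at least two coordinates. The walk cannot step between such sets, so two large axis-disjoint sets that nearly fill the body form a bottleneck. Laddha and Vempala \cite{LV}, and then Narayanan, Rajaraman and Srivastava \cite{NRS}, proved rapid mixing by excluding such bottlenecks. The following quantity from \cite{F1} measures the worst one.

\begin{definition}
Let $n\ge2$ and let $K\subseteq\R^n$ be measurable with $0<\vol(K)<\infty$. The \emph{$\ell_0$ isoperimetric coefficient} of $K$ is
\[
\psi_K:=\inf\frac{\vol(K\setminus(A\cup B))}{\min\{\vol(A),\vol(B)\}},
\]
where $A,B$ range over axis-disjoint subsets of $K$ of positive volume.
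\end{definition}

Using an isoperimetric theorem of Harper \cite{Ha} for the lower bound, Fernandez \cite{F1} proved:
\begin{quote}
An axis-aligned cube $\cC$ has $\psi_\cC=\Theta(n^{-1/2})$, and there is an absolute constant $q$ with $\psi_K\le q\,\psi_\cC$ for all $K$.
\end{quote}
He asked for lower bounds on other sets, and singled out the \emph{unconditional} bodies, those invariant under changes of sign of the coordinates. The best general result that we know of is in his later paper \cite[Theorem 1.1]{F2}:
\begin{quote}
If $Q$ is an unconditional convex body and $K$ is a convex body with $x_0+rQ\subseteq K\subseteq y_0+RQ$, then $\psi_K\ge cr/(n^2R)$.
\end{quote}
For unconditional convex $K$ this gives $\psi_K\ge c/n^2$. The bound $cr/(nR)$ conjectured in \cite{F2} would give $c/n$. One can also bound $\psi_K$ below by a constant times the spectral gap of CHAR. The estimate of Kook and Vempala \cite{KV} for that gap is at best of order $n^{-2}$. On an unconditional body the gap never exceeds $1/n$, as the test function $\operatorname{sign}(x_1)$ shows.

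We prove that the correct exponent is $1/2$ for every unconditional convex body. Our result also covers \emph{convex corners}, the convex bodies $K\subset[0,\infty)^n$ for which $x\in K$ and $0\le y\le x$ (coordinatewise) imply $y\in K$. Let $\mu_K$ be the uniform probability measure on $K$. For $A\subseteq K$, the \emph{$\ell_0$ boundary} $\partial^0_KA$ consists of the points of $K\setminus A$ that differ from some point of $A$ in only one coordinate.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K\subset\R^n$ be an unconditional convex body or a convex corner. Suppose that $K$ is a Cartesian product of convex bodies of dimension at most $d$, which is always true with $d=n$. Then every measurable $A\subseteq K$ satisfies
\begin{equation}\label{eq:main}
\mu_K(\partial^0_KA)\ge\frac{c}{\sqrt{n\log 2d}}\;\mu_K(A)\bigl(1-\mu_K(A)\bigr).
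\end{equation}
In particular, $\psi_K\ge c/(2\sqrt{n\log 2d})$ for $n\ge2$.
\end{theorem}

With $d=1$ this recovers the lower bound for the cube, without Harper's theorem. Our second result lowers the constant $q$ to its optimal value $1$.

\begin{theorem}\label{thm:upper}
For $n\ge2$, every measurable $K\subseteq\R^n$ of finite positive volume satisfies $\psi_K\le\psi_\cC$.
\end{theorem}

\begin{corollary}
For $n\ge2$, every unconditional convex body and every convex corner $K\subset\R^n$ satisfies
\[
\frac{c}{\sqrt{n\log n}}\le\psi_K\le\psi_\cC\le\frac{C}{\sqrt n}.
\]
If $K$ is a product of bodies of bounded dimension, then $\psi_K=\Theta(n^{-1/2})$.
\end{corollary}

The first assertion applies, for example, to the Euclidean ball, to all $\ell_p$ and Orlicz balls, to the standard simplex, and to full-dimensional packing polytopes.

\begin{remark}
Convexity is needed: the unconditional set $[-1,1]^n\cup\{x:2\le|x_k|\le3\text{ for all }k\}$ has coefficient $0$. It is also not enough for a convex body to lie within a constant factor of an unconditional one. The slanted cylinders of \cite[Proposition 1.4]{F2} include such bodies with coefficient $O(1/n)$.
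\end{remark}

Several ingredients of the proof come from earlier work. We use Knothe's proof of the Brunn--Minkowski inequality \cite{Kn}, and control the transport map by the deficit in that inequality, as in stability results such as \cite{EK}. Ascolani, Lavenant and Zanella \cite{ALZ} applied triangular maps one coordinate at a time to study the Gibbs sampler, and transport was brought to $\ell_0$ isoperimetry in \cite{F2}. Our Lemma~\ref{lem:tilt} plays the part that the divergence equation plays in \cite{KV}. The passage from a level-one inequality to isoperimetry by revealing coordinates is in the spirit of \cite{EKLM,CE}. Finally, we quote a variance inequality of Klartag \cite{Kl}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Two auxiliary lemmas are proved in the appendix.

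\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants $C_1,C_2,\dots$ are absolute and fixed. Measurable means Borel. A convex body is a compact convex set with nonempty interior. We put $\cO:=(0,\infty)^n$ and $x_{\le k}:=(x_1,\dots,x_k)$, and define $x_{<k}$, $x_{>k}$, $x_{\ge k}$ likewise. Inequalities between vectors and the minimum $x\wedge y$ are coordinatewise.

The set $\partial^0_KA$ is analytic, hence Lebesgue measurable, and it is Borel when $A$ is compact. For $K'\subseteq K$ we have
\begin{equation}\label{eq:restrict}
\partial^0_{K'}(A\cap K')\subseteq K'\cap\partial^0_KA .
\end{equation}

\begin{definition}
For $n,d\ge1$, let $\cK(n,d)$ be the class of convex corners in $\R^n$ that are Cartesian products of convex corners of dimension at most $d$. The coordinates of a factor form a \emph{block} of consecutive indices.
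\end{definition}

Let $K\in\cK(n,d)$ and $0<t<\max_Kx_k$. Then $K\cap\{x_k\le t\}$ and $(K\cap\{x_k\ge t\})-te_k$ belong to $\cK(n,d)$. If $n\ge2$, the section $K\cap\{x_k=t\}$ belongs to $\cK(n-1,d)$ once the $k$th coordinate is deleted.

\begin{definition}
A map $\Phi:\cO\to\cO$ is \emph{triangular}, with \emph{slopes} $\varphi_1,\dots,\varphi_n$, if
\[
\Phi_k(x)=\int_0^{x_k}\varphi_k(x_{<k},s)\,ds,
\]
where $\varphi_k:(0,\infty)^k\to(0,\infty)$ is measurable and the integral is, for each $x_{<k}$, a bijection of $(0,\infty)$ in the variable $x_k$. The map is \emph{gentle} if
\[
\sum_{k=1}^n|\log\varphi_k(x_{\le k})|\le1\qquad\text{for all }x\in\cO .
\]
\end{definition}

A triangular map is a bijection of $\cO$. Substituting in one variable at a time, starting with $x_n$, gives
\begin{equation}\label{eq:change}
\int_\cO(u\circ\Phi)\prod_k\varphi_k\,dx=\int_\cO u\,dx
\end{equation}
for integrable $u$. The inverse is triangular with slopes $1/(\varphi_k\circ\Phi^{-1})$, so it is gentle if $\Phi$ is. If $\Phi$ is gentle, then so is $x\mapsto x\wedge\Phi(x)$: its $k$th slope can be taken to be $\varphi_k$ where $\Phi_k(x)<x_k$, and $1$ elsewhere.

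\begin{definition}
The \emph{sweep norm} of $u:\cO\to\R$ is
\[
\|u\|_*:=\sup|u|+\sup_{x,z\in\cO}\sum_{k=1}^n\bigl|u(x_{\le k},z_{>k})-u(x_{<k},z_{\ge k})\bigr| .
\]
\end{definition}

\section{Upper bound on $\psi_K$}\label{sec:upper}

We repeat a pair of axis-disjoint subsets of the cube periodically, at a very fine scale.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A,B\subseteq[0,1)^n$ be axis-disjoint sets of positive volume. For an integer $N\ge1$ let
\[
A_N:=\{x\in K:Nx\bmod1\in A\},\qquad B_N:=\{x\in K:Nx\bmod 1\in B\}.
\]
If $x$ and $y$ differ in at most one coordinate, then so do $Nx\bmod1$ and $Ny\bmod1$. Hence $A_N$ and $B_N$ are axis-disjoint. By Fej\'er's lemma, for every $h\in L^1(\R^n)$,
\[
\int h(x)\,\one_A(Nx\bmod1)\,dx\longrightarrow\vol(A)\int h\qquad(N\to\infty).
\]
Indeed, for the indicator of a box this follows by tiling with cubes of side $1/N$, and such indicators span a dense subspace of $L^1$. Taking $h=\one_K$ gives $\mu_K(A_N)\to\vol(A)$, and likewise $\mu_K(B_N)\to\vol(B)$. Therefore
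\[
\psi_K\le\frac{1-\vol(A)-\vol(B)}{\min\{\vol(A),\vol(B)\}} .
\]
The infimum of the right side over $A,B$ is $\psi_\cC$.
\end{proof}

\section{Lower bound on $\psi_K$}\label{sec:lower}

\subsection{Proof strategy}

Fix $d\ge1$ and put $\alpha_n:=\sqrt{n\log2d}$. In the lemmas and the proposition of this section, $K\in\cK(n,d)$, the set $A\subseteq K$ is compact, and
\[
\mu:=\mu_K,\qquad f:=\one_A,\qquad S:=\partial_K^0A .
\]
Expectations refer to a random point $X$ with law $\mu$. The statements are invariant under dilation, so in their proofs we assume $\vol(K)=1$.

If mass is moved one coordinate at a time, each of the $n$ moves may in general cost $\mu(S)$. Our first lemma says that in a corner, all $n$ moves of a gentle downward map together cost only $O(\mu(S))$.

\begin{lemma}\label{lem:down}
Let $M$ be a gentle map with $M(x)\le x$ for all $x$. For every measurable $u$ with $\|u\|_*<\infty$,
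\[
\Bigl|\int u\,(f\circ M-f)\,d\mu\Bigr|\le2e\,\|u\|_*\,\mu(S).
\]
\end{lemma}

The second lemma says that a gentle map can undo, up to a quadratic error, any perturbation of $\mu$ of size about $1/\alpha_n$.

\begin{lemma}\label{lem:tilt}
There is an absolute constant $c_0>0$ such that the following holds with $\delta:=c_0/\alpha_n$. For every measurable $g$ with $|g|\le1/2$ and $\int g\,d\mu=0$, there is a gentle map $\Phi$ such that
\[
\Bigl|\int u\,d\mu-\int(u\circ\Phi)(1+\delta g)\,d\mu\Bigr|\le C\delta\int g^2\,d\mu
\]
for all measurable $u$ with $|u|\le1$.
\end{lemma}

Both $x$ and $\Phi(x)$ can be moved down to $x\wedge\Phi(x)$, so the two lemmas together bound the correlation of $f$ with $g$. This leads to a level-one inequality. Let $t_k$ be the median of $X_k$, and put
\[
Y_k:=\min\{X_k,t_k\}.
\]

\begin{lemma}\label{lem:level}
$\displaystyle\sum_{k=1}^n\Var\bigl(\bE[f\mid Y_k]\bigr)\le C\min\{1,\alpha_n\mu(S)\}$.
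\end{lemma}

Conditioned on $Y_k$, the point $X$ is again uniform on a corner, and with probability $1/2$ that corner has lower dimension. Induction then gives the following.

\begin{lemma}\label{lem:balanced}
$\Var(f)^2\le C\alpha_n\mu(S)$.
\end{lemma}

We deduce the theorem now and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $A'\subseteq A$, then $\partial_K^0A'\subseteq\partial_K^0A\cup(A\setminus A')$. By inner regularity we may therefore assume that $A$ is compact.

\emph{Convex corners.} We use a Calder\'on--Zygmund stopping argument. Cut $K$ into two cells of equal volume by a hyperplane $\{x_1=t\}$. Cut each of them in the same way using $x_2$, and continue cyclically through the coordinates. Every cell is a translate of a member of $\cK(n,d)$.

The diameters of the cells tend to zero. To see this, let $P$ be a corner on which $x_k$ has range $[0,\ell]$ and median $t$. The density of $x_k$ is nonincreasing, so $t\le\ell/2$. Since $\ell e_k\in P$, the upper half contains $(1-t/\ell)P+te_k$, so $\ell-t\le2^{-1/n}\ell$. Thus each cut shrinks the range of $x_k$ by a factor of at least $2^{1/n}$.

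Let $E$ be one of $A$ and $K\setminus A$ with $\mu(E)\le1/2$. Select the maximal cells $P$ with $\mu_P(E)\ge1/4$. They have disjoint interiors, and by martingale convergence they cover almost all of $E$. Each has $\mu_P(E)\le1/2$, because it is either $K$ or half of a cell in which $E$ has density less than $1/4$. So $f$ has variance at least $3/16$ on $P$. Lemma~\ref{lem:balanced} and \eqref{eq:restrict} give $\mu(S\cap P)\ge c\mu(P)/\alpha_n$. Summing over the selected cells gives $\mu(S)\ge c\mu(E)/\alpha_n$, which implies \eqref{eq:main}.

\emph{Unconditional bodies.} Write a uniform point of $K$ as the coordinatewise product $\sigma Z$. Here $\sigma$ is uniform on $\{\pm1\}^n$, and $Z$ is independent of $\sigma$ and uniform on $K\cap[0,\infty)^n\in\cK(n,d)$. For $F:=\one_A(\sigma Z)$, the Efron--Stein inequality for two independent variables reads
\[
\Var(F)\le\bE\Var(F\mid\sigma)+\bE\Var(F\mid Z).
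\]
By the case of corners, applied in each orthant, the first term is at most $C\alpha_n\mu_K(\partial^0_KA)$.

For the second term, fix $Z=z\in\cO$ and let $\mathcal A:=\{\sigma:\sigma z\in A\}$. The cube $[-1,1]^n$ is a translate of a member of $\cK(n,1)$. Apply the case of corners to its subset $\bigcup_{\sigma\in\mathcal A}\sigma[0,1]^n$. Up to a null set, the $\ell_0$ boundary of this subset is the union of the cubes $\sigma[0,1]^n$ for which $\sigma\notin\mathcal A$ differs in one sign from a member of $\mathcal A$. Each such $\sigma$ has $\sigma z\in\partial^0_KA$. Hence
\[
\Var(F\mid Z=z)\le C\sqrt n\;\bP(\sigma z\in\partial^0_KA).
\]
Averaging over $z$ completes the proof of \eqref{eq:main}.

Finally, if $A,B$ are axis-disjoint and $\mu_K(A)\le\mu_K(B)$, then $\mu_K(A)\le1/2$ and $\partial^0_KA\subseteq K\setminus(A\cup B)$. This gives the bound on $\psi_K$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:down}: Sweeping downward}

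Let $f_k$ be the indicator of the closed set $A+\R e_k$. It does not depend on $x_k$, and
\begin{equation}\label{eq:fk}
|f-f_k|\le\one_S\quad\text{on }K .
\end{equation}
Let $N:=M^{-1}$, with slopes $\nu_1,\dots,\nu_n$. Then $N$ is gentle and $N(z)\ge z$. For $0\le k\le n$, the map $M^{[k]}(x):=(M(x)_{\le k},x_{>k})$ is triangular, with inverse $N^{[k]}(z):=(N(z)_{\le k},z_{>k})$. Define
\[
\rho_k(z):=u\bigl(N^{[k]}(z)\bigr)\cdot\one_K\bigl(N^{[k]}(z)\bigr)\cdot\prod_{j\le k}\nu_j(z_{\le j}).
\]
By \eqref{eq:change}, for every bounded measurable $h$,
\begin{equation}\label{eq:push}
\int_\cO h\rho_k\,dz=\int u\,(h\circ M^{[k]})\,d\mu .
\end{equation}

Fix $z$ and regard the three factors of $\rho_k(z)$ as sequences in $k$.
\begin{itemize}
\item The first has total variation at most $\|u\|_*-\sup|u|$.
\item We have $z=N^{[0]}(z)\le N^{[1]}(z)\le\dots\le N^{[n]}(z)$, and $K$ is a corner. So the second is nonincreasing and has total variation at most $1$. It vanishes identically if $z\notin K$.
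\item Since $N$ is gentle, the third is at most $e$ and has total variation at most $e$.
\end{itemize}
Consequently
\begin{equation}\label{eq:variation}
\sum_{k=1}^n|\rho_k(z)-\rho_{k-1}(z)|\le2e\,\|u\|_*\,\one_K(z).
\end{equation}

The points $M^{[k]}(x)$ and $M^{[k-1]}(x)$ differ only in coordinate $k$, so \eqref{eq:push} gives $\int f_k(\rho_k-\rho_{k-1})=0$. Therefore
\[
\int u\,(f\circ M-f)\,d\mu=\int_\cO f(\rho_n-\rho_0)\,dz=\sum_{k=1}^n\int_\cO(f-f_k)(\rho_k-\rho_{k-1})\,dz .
\]
The lemma follows from \eqref{eq:fk} and \eqref{eq:variation}. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}: A short step along the Knothe map}

Let $\Omega\subset\cO$ be the interior of $K$. It is convex, and $0<y\le x\in\Omega$ implies $y\in\Omega$. Put $v:=\int_\Omega g^2$. We start from the Knothe map that carries $(1+g)\mu$ to $\mu$. Its construction is recalled in the appendix.

\begin{lemma}\label{lem:knothe}
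There is a triangular map $T$, with slopes $\tau_k$, such that $T(\Omega)\subseteq\Omega$ and $\prod_{k\le n}\tau_k=1+g$ on $\Omega$. If $m$ is the last index of a block, then $\prod_{k\le m}\tau_k\in[1/2,3/2]$ on $\Omega$.
\end{lemma}

\paragraph{Step 1: Exponential integrability of the slopes.}
Define
\[
\eta(\tau):=\log\frac{1+\tau}{2\sqrt\tau}\ge0,\qquad D:=\sum_k\eta(\tau_k).
\]
The triangular map $x\mapsto(x+T(x))/2$ sends $\Omega$ into itself. By \eqref{eq:change},
\[
\int_\Omega\sqrt{1+g}\;e^D=\int_\Omega\prod_k\frac{1+\tau_k}{2}\le1 .
\]
Since $\sqrt{1+g}\ge1+g/2-g^2/2$, we get $\int_\Omega\sqrt{1+g}\,(e^D-1)\le v/2$. As $\sqrt{1+g}\ge1/2$,
\begin{equation}\label{eq:exp}
\int_\Omega D\le\int_\Omega(e^D-1)\le v .
\end{equation}

Let $a(\tau):=\min\{\tau-1,1\}\in(-1,1]$. We have $\eta(\tau)>0$ for $\tau\ne1$, $\eta(\tau)\sim(\tau-1)^2/8$ as $\tau\to1$, and $\eta(\tau)\sim|\log\tau|/2$ as $\tau\to0$ or $\tau\to\infty$. Hence there is a constant $C_1$ such that both $a(\tau)^2$ and $|a(\tau)-\log\tau|$ are at most $C_1\eta(\tau)$. Put $a_k:=a(\tau_k)$. Using $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, we obtain on $\Omega$
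\begin{equation}\label{eq:a}
\sum_ka_k^2\le C_1D,\qquad\Bigl|\sum_ka_k-g\Bigr|\le C_1D+g^2 .
\end{equation}

\paragraph{Step 2: Stopping.}
We choose functions $\theta_k=\theta_k(x_{<k})\in\{0,1\}$ and a set $\Omega'\subseteq\Omega$ so that
\[
b_k:=\theta_ka_k,\qquad V_k(x):=\int_0^{x_k}b_k(x_{<k},s)\,ds
\]
have the following properties, for an absolute constant $C_2\ge2$:
\begin{enumerate}
\item[(i)] $\sum_k|b_k|\le C_2\alpha_n$ on $\cO$;
\item[(ii)] on $\Omega'$ we have $x+V(x)\in\Omega$ and $|\sum_kb_k-g|\le3C_1D+g^2$;
\item[(iii)] $\vol(\Omega\setminus\Omega')\le v/\alpha_n$.
\end{enumerate}
For any choice, $V_k(x)=0$ when $\theta_k=0$, and $0<x_k+V_k(x)\le T_k(x)$ when $\theta_k=1$.

\emph{Case $n\le d^2$.} Let $L:=C_1\log(2d^2)$. Set $\theta_k=1$ exactly when $\sum_{j<k}a_j^2\le L$, and let
\[
\Omega':=\Bigl\{x\in\Omega:\sum_ka_k^2\le L\Bigr\}.
\]
Then $\sum_kb_k^2\le L+1$ everywhere, and Cauchy--Schwarz gives (i). On $\Omega'$ every $\theta_k$ equals $1$. So $0<x+V(x)\le T(x)\in\Omega$, which with \eqref{eq:a} gives (ii). On $\Omega\setminus\Omega'$ we have $e^D-1\ge2d^2-1\ge d^2\ge\alpha_n$, so (iii) follows from \eqref{eq:exp}.

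\emph{Case $n>d^2$.} Set $\theta_k=1$ exactly when the sum of $a_j^2$ over all blocks before the block of $k$ is at most $1$. Let $\Omega':=\Omega$, so that (iii) is trivial. At each point, the indices with $\theta_k=1$ form an interval $\{1,\dots,m\}$, where $m$ is the last index of a block. That block contributes at most $d<\sqrt n$ to $\sum_k|b_k|$. The earlier blocks contribute at most $\sqrt n$, by Cauchy--Schwarz. This proves (i).

For $x\in\Omega$ we have $0<x+V(x)\le(T(x)_{\le m},x_{>m})$. The last point lies in $\Omega$ by the product structure, so $x+V(x)\in\Omega$. If $m=n$, the inequality in (ii) follows from \eqref{eq:a}. If $m<n$, then $C_1D>1$, and Lemma~\ref{lem:knothe} gives
\[
\Bigl|\sum_kb_k-g\Bigr|\le C_1D+\Bigl|\log\prod_{k\le m}\tau_k\Bigr|+|g|\le C_1D+2\le3C_1D .
\]

\paragraph{Step 3: The map.}
Let $\delta:=1/(2C_2\alpha_n)\le1$ and $\Phi(x):=x+\delta V(x)$. This map is triangular with slopes $1+\delta b_k$. It is gentle, because $\sum_k\delta|b_k|\le1/2$ and $|\log(1+s)|\le2|s|$ for $|s|\le1/2$. By (ii) and convexity, $\Phi(\Omega')\subseteq\Omega$.

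Let $J:=\prod_k(1+\delta b_k)$. On $\Omega'$, by (ii) and \eqref{eq:a},
\[
|\log J-\log(1+\delta g)|\le\delta^2\sum_kb_k^2+\delta\Bigl|\sum_kb_k-g\Bigr|+\delta^2g^2\le C\delta(D+g^2).
\]
Both $J$ and $1+\delta g$ are at most $e$, so also $|J-1-\delta g|\le C\delta(D+g^2)$ on $\Omega'$.

The functions $\rho:=(\one_\Omega\circ\Phi)J$ and $\rho':=(1+\delta g)\one_\Omega$ are probability densities on $\cO$, and $\rho=J$ on $\Omega'$. By \eqref{eq:exp} and (iii),
\[
\int_\cO|\rho-\rho'|=2\int_\Omega(\rho'-\rho)_+\le2\int_{\Omega'}|J-1-\delta g|+4\vol(\Omega\setminus\Omega')\le C\delta v .
\]
Since $\int u\,d\mu=\int_\cO(u\circ\Phi)\rho$ by \eqref{eq:change}, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:level}: A level-one inequality}

We first combine the two preceding lemmas.

\begin{proposition}\label{prop:cov}
There is an absolute constant $C_3$ such that every measurable $g:\cO\to[-1/2,1/2]$ with $\int g\,d\mu=0$ and $\|g\|_*<\infty$ satisfies
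\[
\Bigl|\int fg\,d\mu\Bigr|\le C_3\bigl(\alpha_n+\|g\|_*\bigr)\mu(S)+C_3\int g^2\,d\mu .
\]
\end{proposition}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:tilt}, and define
\[
M(x):=x\wedge\Phi(x),\qquad M'(y):=y\wedge\Phi^{-1}(y).
\]
Both maps satisfy the hypotheses of Lemma~\ref{lem:down}, and $M'\circ\Phi=M$. Lemma~\ref{lem:tilt} with $u=f\circ M'$ gives
\[
\Bigl|\int f\circ M'\,d\mu-\int f\circ M\,d\mu-\delta\int g\,(f\circ M)\,d\mu\Bigr|\le C\delta\int g^2\,d\mu .
\]
By Lemma~\ref{lem:down} with $u=1$, each of the first two integrals is within $2e\mu(S)$ of $\int f\,d\mu$. Hence
\[
\Bigl|\int g\,(f\circ M)\,d\mu\Bigr|\le\frac{4e}{\delta}\mu(S)+C\int g^2\,d\mu .
\]
By Lemma~\ref{lem:down} with $u=g$, replacing $f\circ M$ by $f$ changes the left side by at most $2e\|g\|_*\mu(S)$.
\end{proof}

We also need the following consequence of Klartag's inequality, proved in the appendix. It is the reason for truncating the coordinates at their medians.

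\begin{lemma}\label{lem:var}
For bounded measurable functions $u_1,\dots,u_n$ of one variable,
\[
\Var\Bigl(\sum_ku_k(Y_k)\Bigr)\le6\sum_k\bE\,u_k(Y_k)^2 .
\]
\end{lemma}

Choose measurable $g_k:(0,\infty)\to[-1,1]$, constant on $[t_k,\infty)$, with $g_k(X_k)=\bE[f\mid Y_k]-\bE f$. We must bound $w:=\sum_k\bE\,g_k(X_k)^2$. Put
\[
G(x):=\sum_kg_k(x_k),\qquad H(x):=\sum_k|g_k(x_k)| .
\]
Then $\bE G=0$ and $\Cov(f,G)=w$. Lemma~\ref{lem:var} gives $\bE G^2\le6w$, and Cauchy--Schwarz gives $\bE H^2\le nw$. In particular $w^2\le6w\Var(f)$, so $w\le3/2$. It remains to prove $w\le C\alpha_n\mu(S)$.

We modify $G$ so that it becomes bounded and has sweep norm $O(\sqrt n)$. Let $R:=18$, and let $\xi(s):=\max\{-R,\min\{R,s\}\}$. Let $\chi$ equal $1$ on $[0,R\sqrt n]$, equal $0$ on $[2R\sqrt n,\infty)$, and be linear in between. Define $\widetilde G:=\xi(G)\chi(H)$. Then $|\widetilde G|\le\min\{R,|G|\}$, and
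\[
\bE|G-\widetilde G|\le\frac{\bE G^2}{R}+\frac{\bE\,|G|H}{R\sqrt n}\le\frac{(6+\sqrt6)w}{R}\le\frac w2 .
\]
Since $|f-\bE f|\le1$, it follows that $\Cov(f,\widetilde G)\ge w/2$.

To bound the sweep norm, fix $x,z\in\cO$ and put $y^k:=(x_{\le k},z_{>k})$ for $0\le k\le n$. From $y^{k-1}$ to $y^k$, each of $G$ and $H$ changes by at most
\[
r_k:=|g_k(x_k)|+|g_k(z_k)|,
\]
so $\widetilde G$ changes by at most $2r_k$. If $H(y^k)\ge2R\sqrt n$ for all $k$, then $\widetilde G(y^k)=0$ for all $k$. Otherwise let $i\le j$ be the first and last indices with $H(y^k)<2R\sqrt n$. Then $\widetilde G(y^k)=0$ for $k\notin[i,j]$, and
\[
\sum_{i<k\le j}r_k\le H(y^j)+H(y^i)\le4R\sqrt n .
\]
The step into index $i$ and the step out of index $j$ contribute at most $R$ each. Thus $\|\widetilde G\|_*\le8R\sqrt n+3R$.

Now apply Proposition~\ref{prop:cov} to $g:=\varepsilon(\widetilde G-\bE\widetilde G)$, where $\varepsilon:=\min\{1/(4R),1/(24C_3)\}$. We have $|g|\le1/2$, $\|g\|_*\le C\alpha_n$ and $\bE g^2\le6\varepsilon^2w$. Therefore
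\[
\frac{\varepsilon w}{2}\le C\alpha_n\mu(S)+6C_3\varepsilon^2w\le C\alpha_n\mu(S)+\frac{\varepsilon w}{4},
\]
which gives $w\le C\alpha_n\mu(S)$. \qed

\subsection{Proof of Lemma~\ref{lem:balanced}: Induction on the dimension}

By Lemma~\ref{lem:level} there is an absolute constant $C_4$ with
\[
\sum_k\Var\bigl(\bE[f\mid Y_k]\bigr)\le C_4\sqrt{\alpha_n\mu(S)}.
\]
Put $\beta_n:=8C_4\sqrt{\alpha_n}$, so that $\beta_0=0$. With $d$ fixed, we prove by induction on $n$ that
\begin{equation}\label{eq:induct}
\Var(f)\le\beta_n\sqrt{\mu(S)} .
\end{equation}
In dimension $0$ the space is a point and both sides vanish. Let $n\ge1$ and assume \eqref{eq:induct} in dimension $n-1$. Let $\Delta$ be the supremum of $\Var(f)-\beta_n\sqrt{\mu(S)}$ over all $K\in\cK(n,d)$ and all compact $A\subseteq K$. Then $0\le\Delta\le1/4$, and we must show that $\Delta=0$.

Given $K$ and $A$, choose $k$ with
\begin{equation}\label{eq:goodk}
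\Var\bigl(\bE[f\mid Y_k]\bigr)\le\frac{\beta_n}{8n}\sqrt{\mu(S)} .
\end{equation}
Let $s_-:=\mu(S\cap\{x_k<t_k\})$ and $s_+:=\mu(S\cap\{x_k\ge t_k\})$. Given $Y_k=t<t_k$, the point $X$ is uniform on a section of $K$, to which the induction hypothesis applies. Given $Y_k=t_k$, an event of probability $1/2$, it is uniform on a translate of a member of $\cK(n,d)$. By \eqref{eq:restrict} and two applications of Cauchy--Schwarz,
\begin{align*}
\bE\Var(f\mid Y_k)
&\le\beta_{n-1}\,\bE\Bigl[\one_{\{X_k<t_k\}}\sqrt{\bP(X\in S\mid X_k)}\Bigr]+\tfrac12\bigl(\beta_n\sqrt{2s_+}+\Delta\bigr)\\
&\le\beta_{n-1}\sqrt{s_-/2}+\beta_n\sqrt{s_+/2}+\Delta/2\\
&\le\sqrt{(\beta_{n-1}^2+\beta_n^2)/2}\;\sqrt{\mu(S)}+\Delta/2 .
\end{align*}
We have $\beta_{n-1}^2/\beta_n^2=\sqrt{1-1/n}\le1-1/(2n)$, and so
\[
\sqrt{(\beta_{n-1}^2+\beta_n^2)/2}\le\Bigl(1-\frac1{8n}\Bigr)\beta_n .
\]
Adding \eqref{eq:goodk} gives $\Var(f)\le\beta_n\sqrt{\mu(S)}+\Delta/2$. Taking the supremum over $K$ and $A$ gives $\Delta\le\Delta/2$, so $\Delta=0$. Squaring \eqref{eq:induct} proves the lemma. \qed

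\section{Closing remarks and future directions}

Theorems~\ref{thm:lower} and~\ref{thm:upper} determine $\psi_K$ up to a factor $O(\sqrt{\log n})$ for every unconditional convex body, and up to a constant for products of such bodies of bounded dimension. We do not claim a new mixing bound for CHAR. Two questions remain.
\begin{enumerate}
\item Is $\psi_K\ge c/\sqrt n$ for every unconditional convex body? We have not been able to remove the logarithm. It enters only in Step 2 of the proof of Lemma~\ref{lem:tilt}, where the set on which the Knothe map is stopped must have volume $O(\delta v)$.
\item Which sets attain equality in Theorem~\ref{thm:upper}? Must they be products of subsets of the line, up to a null set?
\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:knothe}}

Let $\Omega_k$ be the projection of $\Omega$ onto the first $k$ coordinates. For $y\in\Omega_k$, let $p_k(y)$ and $q_k(y)$ be the integrals of $1$ and of $1+g$ over the section $\{z:(y,z)\in\Omega\}$. Thus $p_0=q_0=1$, $p_n=1$ and $q_n=1+g$. The function $p_k$ is positive and bounded. It is log-concave by the Brunn--Minkowski inequality, hence continuous on the open set $\Omega_k$. Also $p_k/2\le q_k\le3p_k/2$.

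Over each point of $\Omega_{k-1}$, the fiber of $\Omega_k$ is an interval $(0,h)$. Integrating $p_k$ and $q_k$ over that fiber gives $p_{k-1}$ and $q_{k-1}$. Suppose that $T_{<k}:\Omega_{k-1}\to\Omega_{k-1}$ has been defined. For $x_{\le k}\in\Omega_k$, define $T_k$ in the fiber over $T_{<k}=T_{<k}(x_{<k})$ by
\[
\int_0^{T_k}\frac{p_k(T_{<k},s)}{p_{k-1}(T_{<k})}\,ds=\int_0^{x_k}\frac{q_k(x_{<k},s)}{q_{k-1}(x_{<k})}\,ds .
\]
As a function of $T_k$, the left side is a $C^1$ diffeomorphism of the fiber onto $(0,1)$. The right side is Lipschitz and strictly increasing in $x_k$, with values in $(0,1)$. So $T_k$ is well defined and measurable. It is increasing and locally Lipschitz in $x_k$, and tends to $0$ with $x_k$. Its derivative in $x_k$ equals, almost everywhere on each fiber,
\[
\tau_k:=\frac{q_k(x_{\le k})}{q_{k-1}(x_{<k})}\cdot\frac{p_{k-1}(T_{<k})}{p_k(T_{\le k})} .
\]
Setting $\tau_k:=1$ outside $\Omega_k$ extends $T$ to a triangular map of $\cO$, with $T(\Omega)\subseteq\Omega$. On $\Omega$ the product telescopes:
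\[
\prod_{k\le m}\tau_k=\frac{q_m(x_{\le m})}{p_m(T_{\le m})}.
\]
For $m=n$ this is $1+g$. If $m$ is the last index of a block, then $p_m$ is constant on $\Omega_m$, so the ratio lies in $[1/2,3/2]$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

We use the following result of Klartag \cite[Corollary 4(i) in the arXiv version]{Kl}.
\begin{quote}
Let $W$ be uniform on an unconditional convex body $\widehat K\subset\R^n$, and let $\Psi:\widehat K\to\R$ be continuous and invariant under changes of sign of the coordinates. Let $B_k(x)$ be the point of $\widehat K\cap(x+\R e_k)$ with the largest $k$th coordinate. Then
\[
\Var\Psi(W)\le\sum_{k=1}^n\bE\bigl(\Psi(W)-\Psi(B_k(W))\bigr)^2 .
\]
\end{quote}
Continuous functions on $[0,t_k]$ are dense in $L^2$ of the law of $Y_k$, so we may assume that each $u_k$ is continuous. Take
\[
\widehat K:=\{x:(|x_1|,\dots,|x_n|)\in K\},\qquad\Psi(x):=\sum_ku_k(\min\{|x_k|,t_k\}).
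\]
Let $h_k(x)$ be the length of $K\cap(x+\R e_k)$, and put $Y_k':=\min\{h_k(X),t_k\}$. Klartag's inequality gives
\[
\Var\Bigl(\sum_ku_k(Y_k)\Bigr)\le\sum_k\bE\bigl(u_k(Y_k)-u_k(Y_k')\bigr)^2\le2\sum_k\bigl(\bE\,u_k(Y_k)^2+\bE\,u_k(Y_k')^2\bigr).
\]
It suffices to show that the law of $Y_k'$ is at most twice the law of $Y_k$. Neither has an atom at $0$, and $\bP(Y_k'=t_k)\le1=2\,\bP(Y_k=t_k)$. So it remains to compare them on $(0,t_k)$.

The density $p(s)$ of $X_k$ is the $(n-1)$-dimensional volume of the set of fibers in direction $e_k$ that have length at least $s$. It is nonincreasing and log-concave, hence locally Lipschitz on $(0,t_k)$. The point $X$ chooses its fiber with probability proportional to length. So on $(0,t_k)$ the variable $h_k(X)$ has density $-sp'(s)$.

Let $s<t_k$ be a point where $p$ is differentiable, and put $\kappa:=-p'(s)/p(s)\ge0$. Log-concavity gives $p(r)\le p(s)e^{-\kappa(r-s)}$ for $r\ge s$. Since $s$ is below the median,
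\[
\frac\kappa2\le\kappa\int_s^\infty p\le p(s),\qquad sp(s)\le\int_0^sp\le\frac12 .
\]
Hence $s\kappa\le1$, that is, $-sp'(s)\le p(s)$. \qed

\end{document}
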